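# On the Training Dynamics of Neural Collapse under Rescaled MSE Loss: Sharp Dimension Thresholds with Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained with the mean squared error (MSE) loss perform poorly on problems with many classes unless the loss is rescaled to put a weight $\alpha>1$ on the true class. When the feature dimension $d$ is smaller than the number of classes $K$, the loss value cannot explain this, because global minimizers range from perfect classifiers to useless ones. We determine what training produces in the bias-free unconstrained feature model. For the vanilla loss with balanced classes, the training accuracy jumps from zero to one at $d=2\log K$, and the threshold for zero training error is $d=4\log_2K$. With distinct class sizes, the vanilla loss needs $d\ge K$. Rescaling lowers both requirements. For balanced classes, $d=2$ suffices for every $K$, every $\alpha>1$ and almost every initialization. For class sizes of bounded ratio, the threshold is an explicit multiple of $\log K$. The last result follows from a global convergence theorem: with many classes, gradient descent with a constant step size and a standard Gaussian initialization reaches a neural collapse solution at a linear rate independent of $K$ and $d$.

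## 1 Introduction

The MSE loss can match the cross-entropy loss in deep classification, but with many classes it does so only after rescaling [5, 6]. The error on the true class is multiplied by $\alpha>1$, and the target is raised from $1$ to $M$. A natural setting for studying this is *neural collapse* (NC) [2], the following pattern in the last layer at the end of training.

- **(NC1)** Features with the same label coincide.
- **(NC2)** The class means form a regular simplex.
- **(NC3)** Each classifier vector is parallel to its class mean.
- **(NC4)** The network predicts the nearest class mean.

Most of the theory uses the *unconstrained feature model* [3], in which the last-layer features are free variables. In this model, Zhou, Li, Ding, You, Qu and Zhu [1] found all global minimizers of the vanilla MSE loss for balanced classes. They also showed that its bias-free landscape is benign for every $d$. Their experiments show a gap that these theorems do not cover: for $d<K-1$, networks trained with the vanilla loss collapse without fitting the data. They argued from plots of the landscape that rescaling leads gradient methods to more discriminative features, and left open both the analysis of $\alpha>1$ and the rate of convergence.

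Later work describes global minimizers for imbalanced classes [7], and for cross-entropy with many classes [8]. The dynamics of square losses have been studied near zero initialization or along a central path [3, 4], and under class reweighting [9]. Gusev, Golikov and Yarotsky [10] follow the training accuracy along gradient flow from vanishing initialization. The weight $\alpha$ raises a different difficulty. It acts on single entries of the residual, so training becomes a weighted low-rank approximation problem that the singular value decomposition does not solve.

The closest results come from two other areas. If features and classifiers are tied together, the rescaled loss becomes the quadratic model of superposition whose optimum was computed by Scherlis et al. [11]. Up to the choice of weights, it is also the total frame energy of Caine, Needham and Shonkwiler [13]. Following [12], they prove for rational target norms that the gradient flow of this energy carries generic starting points to tight frames. These works do not treat untied features or classification error.

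**Contributions.** We find the feature dimension at which training starts to end with zero error. To leading order it is as follows, where $x_-<x_+$ are explicit constants determined by the class sizes and the loss.

| | Balanced classes | Distinct sizes of bounded ratio |
|---|---|---|
| Vanilla loss | $4\log_2K$ | at least $K$ |
| Rescaled loss | $2$ | $4\log K\big/\log\frac{x_+}{x_+-x_-}$ |

- **Sharp thresholds for the vanilla loss.** Below $d=2\log K$ the accuracy tends to zero, whatever the target $M$, weight decay, bias, step sizes or training time. Zero error begins at $4\log_2K$ (Theorem 3.2).
- **Two dimensions suffice after rescaling.** For balanced classes and any $\alpha>1$, almost every trajectory converges to a global minimizer with zero error. Class-dependent targets extend this to arbitrary class sizes (Theorem 3.3).
- **Global linear convergence and an exponential separation.** For $\alpha$ of order $K/d$, we follow gradient descent from a standard random initialization to its limit (Theorem 3.5). With distinct class sizes, it fits exponentially many classes in $d$ dimensions, while the vanilla loss fits at most $d$ (Corollary 3.6).

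The upper right entry of the table is elementary, and for global minimizers it follows from [7]. To our knowledge the other three entries are new. So is the convergence theorem, which needs neither a small initialization nor a vanishing step size.

## 2 The Problem Setup

Class $k\in[K]$ has $n_k$ samples. Put $N=\sum_kn_k$ and $n=N/K$. The classifier $W\in\mathbb R^{K\times d}$ has rows $w_k$. The features $h_{k,i}\in\mathbb R^d$ of class $k$ are the columns of $H_k$, and $H=[H_1,\dots,H_K]$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\log$ is the natural logarithm.

### 2.1 The Rescaled MSE Loss

We study the bias-free form of the objective in [1]:

$$
f=\frac1{2N}\sum_{k,i}\Big[\alpha\big(\langle w_k,h_{k,i}\rangle-M_k\big)^2+\sum_{j\ne k}\langle w_j,h_{k,i}\rangle^2\Big]+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2. \tag{1}
$$

Here $\alpha\ge1$ and $M_k,\lambda_W,\lambda_H>0$. The usual choice is $M_k=M$, and the *vanilla* loss has $\alpha=1$.

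A sample is *correctly classified* if $\langle w_k,h_{k,i}\rangle>\langle w_j,h_{k,i}\rangle$ for all $j\ne k$. Its *cosine margin* is $\cos\angle(w_k,h_{k,i})-\max_{j\ne k}\cos\angle(w_j,h_{k,i})$. This is the metric of [1] without centering.

### 2.2 Normalization and Training Algorithms

Let $\kappa=K/d$. From now on, $H$ denotes the original feature matrix multiplied by $\sqrt{\lambda_H/\lambda_W}$, which changes no prediction. Up to a positive factor and an additive constant, (1) becomes

$$
L=\frac\kappa2\langle A,B\rangle+\sum_k\Big[\frac\beta2\|H_k^\top w_k\|^2-q_k\langle w_k,v_k\rangle\Big]+\frac\lambda2\big(\|W\|^2+\|H\|^2\big), \tag{2}
$$

where $A=W^\top W/\kappa$, $B=HH^\top/\kappa$, $v_k=H_k\mathbf 1/\sqrt{n_k}$, and

$$
\beta=\frac{\alpha-1}\kappa,\qquad \lambda=\frac{N\lambda_H}\kappa,\qquad q_k=\frac{\alpha M_k}{\kappa}\sqrt{\frac{n_k\lambda_H}{\lambda_W}}.
$$

Write $\theta=(W,H)$ and $\theta_k=(w_k,H_k)$. Gradient flow is $\dot\theta=-\nabla L(\theta)$, and gradient descent is $\theta^{m+1}=\theta^m-\eta\nabla L(\theta^m)$. In the variables of (1), the two blocks then have step sizes inversely proportional to $\lambda_W$ and $\lambda_H$, so that weight decay shrinks them at the same rate. A *Gaussian initialization* has independent centered Gaussian entries, with one positive variance for $W$ and one for $H$.

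## 3 Main Theoretical Results

### 3.1 Global Optimality Conditions

Let $\mathcal M=\{\theta:h_{k,i}=w_k/\sqrt{n_k}\text{ for all }k,i\}$. This is a linear subspace on which NC1 and NC3 hold. For $\alpha>1$, let $\bar q$ be the average of the $q_k$ and define

$$
\tau=\frac{\bar q-\lambda}{1+\beta},\qquad x_k=\frac{q_k-\lambda-\tau}{\beta}.
$$

The average of the $x_k$ is $\tau$. We will use the condition

$$
0<x_k<\kappa\tau\quad\text{for all }k. \tag{3}
$$

It holds whenever $d<K$ and the $q_k$ have a common value greater than $\lambda$.

**Proposition 3.1.** *For $\alpha\ge1$, every critical point of $L$ lies in $\mathcal M$, and so does the kernel of the Hessian at that point. If $\alpha>1$ and (3) holds, the global minimizers are exactly the points of $\mathcal M$ with*

$$
A=\tau I,\qquad \|w_k\|^2=x_k\quad\text{for all }k. \tag{4}
$$

The proof is in Appendix A, and (4) agrees with the optimum of the tied model [11]. These conditions do not determine the accuracy. For balanced classes with $d$ dividing $K>d$, an orthogonal basis repeated $K/d$ times gives a global minimizer that classifies no sample correctly. We therefore need to know which minimizer training selects.

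### 3.2 Dimension Thresholds for the Vanilla MSE Loss

**Theorem 3.2 (Vanilla loss).** *Let $\alpha=1$ and $M_k=M$. In (a) and (b), suppose that the classes are balanced, the initialization is Gaussian, $K\to\infty$, and $d/\log K\to\delta\in[0,\infty)$. All other parameters may depend on $K$.*

*(a) If $\delta<2$, the expected training accuracy tends to zero. This holds for gradient flow and for gradient descent with any prescribed step sizes and momentum. It holds at any prescribed time, and for the limit if that exists almost surely. It remains true if a bias is added, initialized at zero and with any weight decay.*

*(b) If $q_k>\lambda$, gradient flow converges almost surely to a global minimizer. Its accuracy tends to one in probability if $\delta>2$. The probability of zero training error tends to one if $\delta>4/\log2$, and to zero if $\delta<4/\log2$.*

*(c) If the class sizes are distinct, every critical point classifies samples of at most $d$ classes correctly.*

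The proof is in Appendix B. Part (a) uses rotational invariance of the algorithm, an idea that goes back to Ng [15].

- **Why the vanilla loss fails.** With balanced classes, the loss does not control the individual lengths $\|w_k\|$. They remain random, and a class is lost to a longer vector nearby. With distinct sizes, all but $d$ of the lengths are zero.
- **The role of $M$.** Raising the target alone moves none of these thresholds.

### 3.3 Rescaling Gives Zero Error in Two Dimensions

**Theorem 3.3 (Almost every initialization).** *Let $\alpha>1$ and $2\le d<K$, and assume (3). From Lebesgue-almost every initialization, gradient flow converges to a global minimizer at which any $d$ of the vectors $w_k$ are linearly independent. The same holds for gradient descent with any step size below a positive threshold that depends on the initialization.*

*At this limit every sample has a positive cosine margin. If the $q_k$ are equal, the training error is zero.*

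The proof is in Appendix C.

- **Optimality of the dimension.** A bias-free classifier with $d=1$ predicts at most two classes, so $d=2$ is the least possible.
- **A loss for arbitrary class sizes.** The targets $M_k=M/\sqrt{n_k}$ make the $q_k$ equal. With these targets, any $\alpha>1$ and $q_k>\lambda$, training reaches zero error in two dimensions however imbalanced the data are.

### 3.4 Global Linear Convergence with Many Classes

Theorem 3.3 bounds neither the training time nor the margins. We obtain both in the following regime.

**Assumption 3.4.** As $K\to\infty$, also $n\to\infty$. The initialization is Gaussian, with $w_k\sim\mathcal N(0,\sigma_W^2I/d)$ and $h_{k,i}\sim\mathcal N(0,\sigma_H^2I/(nd))$. For a fixed $\Lambda\ge1$, the numbers $\beta,\lambda,x_k,n_k/n,\sigma_W,\sigma_H$ lie in $[1/\Lambda,\Lambda]$, and $d\ge(\log K)/\Lambda$.

In the variables of (1), an example is

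$$
\alpha=1+\beta K/d,\qquad M_k=1,\qquad \lambda_W=1/d,\qquad \lambda_H=1/(nd),
$$

with all initial entries of variance $2/d$. Here $x_k=\sqrt{n_k/n}+O(1/\beta)$. The bounds on $x_k$ therefore hold for class sizes of bounded ratio once $\beta$ is a large enough constant.

**Theorem 3.5 (Global linear convergence).** *There are $\eta_0,c_0,c,C>0$, depending only on $\Lambda$, with the following property. Suppose that Assumption 3.4 holds and $d\le K^{c_0}$, and fix $\eta\in(0,\eta_0]$. With probability tending to one, gradient descent converges to a global minimizer $\theta^\infty$, and*

$$
\max_k\|\theta_k^m-\theta_k^\infty\|\le Ce^{-c\eta m}\quad\text{for all }m\ge0,\qquad \max_k\Big\|w_k^\infty-\sqrt{x_k}\,\frac{w_k^0}{\|w_k^0\|}\Big\|=o(1).
$$

Thus training keeps the initial directions of the classifier, resets its lengths, and collapses the features onto it. This determines the accuracy.

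**Corollary 3.6 (Sharp thresholds).** *In Theorem 3.5, let $d/\log K\to\delta\in(0,\infty)$. Suppose that $\min_kx_k\to x_-$ and $\max_kx_k\to x_+$, and that every neighborhood of either limit contains a nonvanishing fraction of the $x_k$. The following hold at $\theta^\infty$.*

*(a) The probability of zero training error tends to one if $x_-/x_+>1-e^{-4/\delta}$, and to zero if $x_-/x_+<1-e^{-4/\delta}$.*

*(b) A class with $x_k\to x$ is correctly classified with probability tending to one if $x/x_+>1-e^{-2/\delta}$, and to zero if $x/x_+<1-e^{-2/\delta}$.*

*(c) The smallest cosine margin tends to $1-\sqrt{1-e^{-4/\delta}}$ in probability.*

Both results are proved in Appendix D.

- **Exponential separation.** Take $n_k=K+k$ and $d=\lceil4\log K\rceil$. Every critical point of the vanilla loss has accuracy at most $2d/K$. In the example above with large $\beta$, the ratio $x_-/x_+$ is close to $1/\sqrt2>1-e^{-1}$. The rescaled loss therefore reaches zero error with probability tending to one.
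- **Comparison with earlier dynamics [3, 4, 9].** The initialization has the same scale as the solution, the step size is a fixed fraction of the inverse curvature, and both blocks are trained together.

## 4 Conclusion

When classes outnumber features, the weight $\alpha$ fixes the length of every classifier vector, and training keeps their directions apart. This lowers the dimension needed for zero training error from $4\log_2K$ to $2$ for balanced classes, and from $K$ to order $\log K$ for distinct class sizes of bounded ratio.

**Towards practical networks.** Our results concern training error with unconstrained features, and the positive ones assume no bias and the step size ratio of Section 2.2. They do not explain the gains from rescaling that [1] observes with $d>K$, or its effect on test accuracy. Those questions will likely require a model of the feature map.

# Appendices

**Notations and Organizations.** Multiply $H_k$ on the right by a fixed orthogonal matrix whose first column is $\mathbf 1/\sqrt{n_k}$, and write the result as $[v_k,R_k]$. In these orthonormal coordinates, $\theta_k=(w_k,v_k,R_k)$ and $\mathcal M=\{v_k=w_k,\ R_k=0\text{ for all }k\}$. Let $V$ have rows $v_k$, and let $R=[R_1,\dots,R_K]$. A scalar added to a matrix stands for that multiple of $I$.

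With $\gamma_k=q_k-\beta\langle w_k,v_k\rangle$, the gradients are

$$
\begin{aligned}
\nabla_{w_k}L&=(B+\lambda+\beta R_kR_k^\top)w_k-\gamma_kv_k,\\
\nabla_{v_k}L&=(A+\lambda)v_k-\gamma_kw_k,\\
\nabla_{R_k}L&=(A+\lambda+\beta w_kw_k^\top)R_k.
\end{aligned}\tag{5}
$$

They satisfy

$$
W^\top\nabla_WL-(\nabla_HL)H^\top=\kappa\lambda(A-B), \tag{6}
$$

$$
\nabla_{w_k}L-\nabla_{v_k}L=(A+\lambda+\gamma_k)(w_k-v_k)+(B-A+\beta R_kR_k^\top)w_k. \tag{7}
$$

For $\alpha>1$, put $L_\star=-\frac K2\tau^2-\frac\beta2\sum_kx_k^2$ and $y_k=\langle w_k,v_k\rangle-x_k$. Since $q_k=\lambda+\tau+\beta x_k$, completing squares gives

$$
\begin{aligned}
L-L_\star&=\frac\kappa2\langle A-\tau I,B-\tau I\rangle+\sum_k\ell_k(\theta_k),\\
\ell_k&=\frac\beta2\big(y_k^2+\|R_k^\top w_k\|^2\big)+\frac{\lambda+\tau}2\big(\|w_k-v_k\|^2+\|R_k\|^2\big).
\end{aligned}\tag{8}
$$

We use three standard facts about a coercive polynomial $L$ and its gradient flow.

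- **(F1) Łojasiewicz's theorem** (see [17]). Every trajectory converges to a critical point. Near a critical point $\theta_*$, we have $\|\nabla L\|\ge c|L-L(\theta_*)|^{1-\mu}$ for some $c>0$ and $\mu\in(0,1)$.
- **(F2) Center-stable manifold theorem** [18, Theorem III.7]. If the Hessian at $\theta_*$ has a negative eigenvalue, the points whose forward orbits stay in a small neighborhood of $\theta_*$ form a null set.
- **(F3) Reduction theorem** [19, Section 5.1]. If the Hessian at $\theta_*$ is positive semidefinite, there are local $C^1$ coordinates $(p,z)$, tangent at $\theta_*$ to the splitting into its kernel and range, in which $\dot p=G(p)$ and $\dot z=(D+F(p,z))z$. Here $D$ is negative definite, $F$ is continuous, and $F(0,0)=0$.

Appendices A to D prove the results of Sections 3.1 to 3.4 in order.

## A Proof of Proposition 3.1 in Section 3.1

At a critical point, (5) gives $R=0$ and (6) gives $A=B$. Adding the first two lines of (5) then gives $(A+\lambda-\gamma_k)(w_k+v_k)=0$. If $\gamma_k\le0$, this forces $v_k=-w_k$. But then $\gamma_k=q_k+\beta\|w_k\|^2>0$, a contradiction. Hence $\gamma_k>0$, and (7) gives $v_k=w_k$.

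Now differentiate at this point in a direction $\dot\theta$ in the kernel of the Hessian. The last line of (5) gives $\dot R=0$, identity (6) gives $\dot A=\dot B$, and (7) gives $\dot v_k=\dot w_k$. Thus $\dot\theta\in\mathcal M$.

Let $\alpha>1$. Since $L$ is coercive, its minimum is attained at a critical point, hence on $\mathcal M$. There $A=B$, so (8) is a sum of squares that vanishes exactly under (4). Therefore $L\ge L_\star$ everywhere. Under (3), Lemma C.1 shows that $L_\star$ is attained. ∎

## B Proof of Theorem 3.2 in Section 3.2

### B.1 Main Proof

**Part (a).** Let $b$ be the bias, with $b=0$ if there is none. Let $H^{(i)}\in\mathbb R^{d\times K}$ contain the $i$th feature of every class. The data term is a multiple of $\sum_i\|WH^{(i)}+b\mathbf 1^\top-M'I\|^2$ for a constant $M'$. For orthogonal $O$ with $O\mathbf 1=\mathbf 1$, the map

$$
(W,b,H^{(i)})\mapsto(OW,Ob,H^{(i)}O^\top)
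$$

preserves the loss and the initial law, and commutes with the algorithm. It therefore preserves the law of the output. In particular, it suffices to treat a sample $h_{1,i}$ of class $1$.

Let $J$ be the projection onto $\mathbf 1^\perp$, and let $u=Je_1/\|Je_1\|$. The centered logit vector $z=J(Wh_{1,i}+b)$ lies in the column space $E$ of $J[W,b]$. This space has dimension at most $d+1$, and given its dimension it is uniformly distributed in $\mathbf 1^\perp$. Let $P$ be the squared length of the projection of $u$ onto $E$. Then $P$ is stochastically dominated by a $\mathrm{Beta}(\frac{d+1}2,\frac{K-d-2}2)$ variable, so

$$
KP\le(\delta+o_{\mathbb P}(1))\log K.
$$

Write $z=\langle z,u\rangle u+r\zeta$, where $r\ge0$ and $\zeta$ is a unit vector orthogonal to $e_1$ and $\mathbf 1$. By invariance, $\zeta$ is uniform on its sphere; if $r=0$, choose it so. It is thus a centered and normalized Gaussian vector on the last $K-1$ coordinates, and

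$$
\max_{j>1}\zeta_j=\sqrt{(2+o_{\mathbb P}(1))(\log K)/K}.
$$

Since $z\in E$, we have $|\langle z,u\rangle|\le\sqrt P\|z\|$, and hence $|\langle z,u\rangle|\le r\sqrt{P/(1-P)}$. Also $z_1-z_j=\sqrt{K/(K-1)}\,\langle z,u\rangle-r\zeta_j$. Correct classification therefore requires

$$
\max_{j>1}\zeta_j<\sqrt{\frac K{K-1}\cdot\frac P{1-P}}.
$$

For $\delta<2$ this event has probability tending to zero.

**Part (b).** By [1, Theorem 3.2], every critical point of the bias-free vanilla loss is a global minimizer or has a negative Hessian eigenvalue. By (F1) and (F2), the flow converges almost surely to a global minimizer.

Write $q$ for the common value of the $q_k$. On $\mathcal M$, the loss is $\frac\kappa2\|A-(q-\lambda)I\|^2$ plus a constant. The limiting logit matrix is therefore a positive multiple of an orthogonal projection $\Pi$ of rank $d$. Without a bias, the invariance in (a) holds for all orthogonal $O$, so $\Pi$ is uniformly distributed.

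The case $\delta=0$ follows from (a), so let $\delta>0$. Represent $\Pi=G(G^\top G)^{-1}G^\top$, where $G$ has independent standard Gaussian rows $g_k$. Since $\|G^\top G/K-I\|_{\rm op}=O_{\mathbb P}(\sqrt{d/K})$ and $\max_k\|g_k\|^2=O_{\mathbb P}(\log K)$,

$$
\max_{j,k}|K\Pi_{jk}-\langle g_j,g_k\rangle|=o_{\mathbb P}(1).
$$

In probability, $\|g_1\|^2\sim d$ and $\max_{j>1}\langle g_j,g_1\rangle\sim\sqrt{2d\log K}$. So the accuracy tends to one if $\delta>2$.

Next, Markov's inequality gives, for $j\ne k$,

$$
\mathbb P\big(\langle g_j,g_k\rangle-\|g_k\|^2\ge-1\big)\le e\,\mathbb E\,e^{\langle g_j,g_k\rangle-\|g_k\|^2}=e\,2^{-d/2}.
$$

If $\delta>4/\log2$, a union bound over pairs gives zero error with probability tending to one.

Finally, let $\delta<4/\log2$, and let $\mathcal I(x)=(x-1-\log x)/2$ be the rate function of $\chi_d^2/d$. The number of indices $k$ with $\|g_k\|^2\in[d/4,d/2]$ is $K^{1-\delta\mathcal I(1/2)+o_{\mathbb P}(1)}$. The number of $j$ with $\|g_j\|^2\ge3d/2$ is $K^{1-\delta\mathcal I(3/2)+o_{\mathbb P}(1)}$. Both exponents are positive, and their sum is $2-\frac\delta2\log\frac43$.

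Condition on the norms and apply Lemma B.1 to these pairs $(j,k)$. The largest cosine among them tends to $(1-\frac43e^{-4/\delta})^{1/2}>1/\sqrt3$. So for some fixed $\epsilon>0$, one pair has cosine at least $1/\sqrt3+\epsilon$ with probability tending to one. For that pair, $\langle g_j,g_k\rangle-\|g_k\|^2\ge\epsilon d/2$, and class $k$ is misclassified.

**Part (c).** By Proposition 3.1 and (5), a critical point satisfies $Aw_k=(q_k-\lambda)w_k$. The $q_k$ are distinct, so at most $d$ of the $w_k$ are nonzero. All other classes have zero features. ∎

### B.2 Supporting Lemma

The following is a standard fact about random spherical codes; compare [16].

**Lemma B.1.** *Let $\xi_1,\dots,\xi_K$ be independent uniform unit vectors in $\mathbb R^d$, with $d/\log K\to\delta\in(0,\infty)$. For $p>0$, the maximum of $\langle\xi_j,\xi_k\rangle$ over any prescribed set of $K^{p+o(1)}$ unordered pairs tends to $\sqrt{1-e^{-2p/\delta}}$ in probability.*

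*Proof.* The density of $\langle\xi_j,\xi_k\rangle$ is proportional to $(1-t^2)^{(d-3)/2}$. For fixed $t\in(0,1)$, the event $\langle\xi_j,\xi_k\rangle\ge t$ thus has probability $(1-t^2)^{d/2+o(d)}$. These events are pairwise independent, as one sees by conditioning on a shared vector. Apply Markov's and Chebyshev's inequalities to the number that occur. ∎

## C Proof of Theorem 3.3 in Section 3.3

### C.1 Main Proof

Call a point *good* if it is a global minimizer and all $d\times d$ minors of $W$ are nonzero. Let $\mathcal Z$ be the set of initial points whose limit is not good. It is a Borel set invariant under the flow. By Lemma C.1, $\mathcal Z\cap\mathcal M$ is null in $\mathcal M$. We transfer this to the whole space.

We claim that every critical point $\theta_*$ has a neighborhood $U$ for which

$$
\mathcal Z_U=\{\theta\in\mathcal Z:\text{the forward orbit of }\theta\text{ stays in }U\}
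$$

is null. If the Hessian has a negative eigenvalue, this is (F2).

Otherwise, use the coordinates of (F3) on a small product of balls $U=U_p\times U_z$. While an orbit stays in $U$, its coordinate $p$ evolves on its own and $\|z\|$ decreases exponentially. Whether the orbit stays in $U$, and its limit if it does, therefore depend only on its initial $p$. Hence $\mathcal Z_U=X\times U_z$ for a Borel set $X$.

By Proposition 3.1, $\mathcal M$ contains $\theta_*$ and the kernel of the Hessian. After shrinking $U$, the map $p:\mathcal M\cap U\to U_p$ is thus a surjective submersion. The preimage of $X$ under this map lies in the null set $\mathcal Z\cap\mathcal M$. By Fubini's theorem $X$ is null, which proves the claim.

Cover the critical set by countably many such neighborhoods. By (F1), every orbit in $\mathcal Z$ lies in one of the sets $\mathcal Z_U$ at some integer time. The flow maps are diffeomorphisms onto their images, so $\mathcal Z$ is null.

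**Gradient descent.** Suppose that the flow from $\theta^0$ converges to a good point $\theta_*$. Choose a closed ball $U$ around $\theta_*$ on which the inequality in (F1) holds and all minors are nonzero. For small $\eta$, a step from $U$ lowers $L$ by at least $\frac\eta2\|\nabla L\|^2$. By concavity, its length is at most $2/(c\mu)$ times the decrease of $(L-L_\star)^\mu$.

So there is a smaller ball $U'$, independent of $\eta$, from which the iterates stay in $U$ and have finite total length. Their limit is critical, and is therefore good by (F1). For all small $\eta$, the iterates from $\theta^0$ follow the flow into $U'$.

**Classification.** At a good point with $d\ge2$, no two $w_k$ are parallel, and $h_{k,i}$ is a positive multiple of $w_k$. All cosine margins are therefore positive. If the $q_k$ are equal, the $w_k$ have equal lengths by (4). Then $\langle w_j,w_k\rangle<\|w_k\|^2$ for all $j\ne k$. ∎

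### C.2 Supporting Lemma

The next lemma treats the tied flow. It rests on the observation, used in [12, 13, 14], that such flows act on $W$ by row scalings and a common linear map. We include a short proof because we need the minors to remain nonzero in the limit.

**Lemma C.1.** *Assume $\alpha>1$ and (3). If the flow starts in $\mathcal M$ with all $d\times d$ minors of $W$ nonzero, its limit satisfies $L=L_\star$ and has all these minors nonzero.*

*Proof.* By (5), $\mathcal M$ is invariant, and on it $\dot w_k=-(A-\tau+\beta y_k)w_k$. For each set $S$ of $d$ rows, Liouville's formula gives

$$
\frac{\mathrm d}{\mathrm dt}\log|\det W_S|=-\operatorname{tr}(A-\tau I)-\beta\sum_{k\in S}y_k.
$$

By (3), the vector $x/(\kappa\tau)$ lies in the relative interior of $\{u\in[0,1]^K:\sum_ku_k=d\}$. The vertices of this polytope are the indicators of the sets $S$. So there are weights $m_S>0$ with $\sum_{S\ni k}m_S=x_k$ and $\sum_Sm_S=\kappa\tau$. The function $\Psi=\frac12\|W\|^2-\sum_Sm_S\log|\det W_S|$ then satisfies

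$$
\dot\Psi=-\kappa\|A-\tau I\|^2-\beta\|y\|^2=-2(L-L_\star).
$$

The trajectory is bounded, so $\Psi$ is bounded below and $L\to L_\star$. Since $\Psi$ does not increase, no minor tends to zero. ∎

## D Proofs of Theorem 3.5 and Corollary 3.6 in Section 3.4

Throughout, $c,C>0$ depend only on $\Lambda$ and may change from line to line. Define

$$
\|\theta\|_\infty=\max_k\|\theta_k\|,\qquad \|\theta\|_\diamond=\|\theta\|_\infty+\kappa^{-1/2}\|\theta\|\le(1+\sqrt d)\|\theta\|_\infty.
$$

We compare $L$ with the *isotropic loss* $\tilde L$, obtained by replacing $A$ and $B$ in (2) with $aI$ and $bI$, where $a=\|W\|^2/K$ and $b=\|H\|^2/K$. Identities (5), (7) and (8) hold for $\tilde L$ with this replacement, and so does the trace of (6). The argument of Appendix A therefore gives $\tilde L\ge L_\star$. Unlike $L$, the loss $\tilde L$ is unchanged when each class is rotated separately in $\mathbb R^d$.

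Two Lipschitz bounds follow from (5).

- Where $\|\theta\|_\infty\le C$, we have $|a-a'|+|b-b'|\le CK^{-1/2}\|\theta-\theta'\|$. Hence $\nabla\tilde L$ is $C$-Lipschitz there for both $\|\cdot\|$ and $\|\cdot\|_\infty$.
- Where also $\|W\|_{\rm op},\|H\|_{\rm op}\le C\sqrt\kappa$, we have $\|A-A'\|+\|B-B'\|\le C\kappa^{-1/2}\|\theta-\theta'\|$. Hence $\nabla L$ is $C$-Lipschitz there for both $\|\cdot\|$ and $\|\cdot\|_\diamond$. A perturbation of bounded $\diamond$-norm preserves these conditions, with a larger $C$.

For unit vectors $\zeta=(\zeta_k)$, let $\theta^\star(\zeta)$ be the point with $w_k=v_k=\sqrt{x_k}\zeta_k$ and $R_k=0$. Call $\zeta$ *$\varepsilon$-spread* if

$$
\Big\|\frac1\kappa\sum_kx_k\zeta_k\zeta_k^\top-\tau I\Big\|\le\varepsilon
\quad\text{and}\quad
\frac1\kappa\sum_kx_k(\zeta_k^\top Z\zeta_k)^2\le\frac\tau2\|Z\|^2 \tag{9}
$$

for every traceless symmetric $Z$. The second inequality is a spectral gap condition of the kind used in [14].

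### D.1 Main Proof

**Step 1: the isotropic iterates converge.** Let $\xi_k=w_k^0/\|w_k^0\|$ and $\epsilon_K=C(n^{-1/2}+d^{-1/2})=o(1)$. Let $\mathcal G$ be the event that, for all $k$,

$$
c\le\|w_k^0\|\le C,\qquad\|R_k^0\|\le C,\qquad\|v_k^0\|+\|R_k^0\|_{\rm op}\le\epsilon_K.
$$

Since $d\ge(\log K)/\Lambda$, Gaussian concentration and the bound $\mathbb P(\chi_d^2\le sd)\le(es)^{d/2}$ give $\mathbb P(\mathcal G)\to1$. We work on $\mathcal G$.

Let $\tilde\theta^m$ be gradient descent on $\tilde L$ from $\theta^0$. With the functions of Lemma D.1, set $\hat\theta_k(t)=(\omega_k\xi_k,\nu_k\xi_k,\chi R_k^0)$. This curve starts within $\epsilon_K$ of $\theta^0$ in $\|\cdot\|_\infty$. It solves the gradient flow equation of $\tilde L$ except for the terms $\beta R_kR_k^\top w_k$ and $\beta w_kw_k^\top R_k$, which have norm $O(\epsilon_K)$. The error bound for Euler's method gives

$$
\|\tilde\theta^m-\hat\theta(\eta m)\|_\infty\le C(\eta+\epsilon_K)e^{C\eta m}
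$$

as long as the right side is at most one.

Let $\varepsilon_0,\eta_1$ be the constants of Lemma D.2. By Lemma D.1, there is a constant $T_0$ with $\|\hat\theta(t)-\theta^\star(\xi)\|_\infty\le\varepsilon_0/2$ for $t\ge T_0$. Choose $\eta_0\le\eta_1$ small enough. Then, for large $K$, iterate $\lceil T_0/\eta\rceil$ is within $\varepsilon_0$ of $\theta^\star(\xi)$. Lemma D.2(i) yields unit vectors $\zeta_k$ with

$$
\|\tilde\theta^m-\theta^\star(\zeta)\|_\infty\le Ce^{-c\eta m}\quad\text{for all }m. \tag{10}
$$

It also gives $\|\zeta_k-\xi_k\|\le C\varepsilon_0$, which we may assume is less than one.

The components of $\tilde w_k^m$ and $\tilde v_k^m$ orthogonal to $\xi_k$ start at size at most $\epsilon_K$. By (5), each step multiplies their joint norm by at most $1+C\eta$ and adds $O(\eta\epsilon_K)$, because $\|\tilde R_k^m\|_{\rm op}$ does not increase. Their size is thus at most $C\epsilon_Ke^{C\eta m}$. Letting $m\to\infty$ slowly with $K$ in (10), we obtain

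$$
\max_k\|\zeta_k-\xi_k\|=o(1). \tag{11}
$$

**Step 2: the isotropic iterates are well spread.** The initial law, the event $\mathcal G$ and the loss $\tilde L$ are invariant under separate orthogonal transformations of the classes. Conditionally on $\mathcal G$, the law of $(\tilde\theta^m)_m$ has the same invariance.

Let $A_m^\circ$ and $B_m^\circ$ be the traceless parts of $W^\top W/\kappa$ and $HH^\top/\kappa$ at $\tilde\theta^m$. Each is a sum of $K$ class contributions of norm $O(1/\kappa)$. These are uncorrelated, since averaging over the rotations of one class sends its contribution to zero. Therefore

$$
\mathbb E\big[\|A_m^\circ\|^2+\|B_m^\circ\|^2\mid\mathcal G\big]\le Cd^2/K.
$$

Take $c_0\le1/8$. By Markov's inequality and a union bound, with probability tending to one,

$$
\|A_m^\circ\|+\|B_m^\circ\|\le K^{-1/3}\quad\text{whenever }\eta m\le\log K. \tag{12}
$$

The same invariance makes the $\zeta_k$ independent and uniform given $\mathcal G$. Put $\phi_k=\zeta_k\zeta_k^\top-I/d$. The matrix $\kappa^{-1}\sum_kx_k\phi_k$ has mean zero. On traceless symmetric matrices, the operator $\kappa^{-1}\sum_kx_k\phi_k\otimes\phi_k$ has mean $\frac{2\tau}{d+2}\mathrm{Id}$. For both, the expected squared Hilbert–Schmidt deviation from the mean is at most $Cd^2/K$. So $\zeta$ is $K^{-1/3}$-spread with probability tending to one.

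**Step 3: the true iterates follow them.** By (10) and (12), the iterates $\tilde\theta^m$ with $\eta m\le\log K$ lie where $\nabla L$ is $C$-Lipschitz. By (5), they also satisfy $\|\nabla L(\tilde\theta^m)-\nabla\tilde L(\tilde\theta^m)\|_\diamond\le CK^{-1/3}$. For a small constant $c_1>0$, the discrete Grönwall inequality gives

$$
\|\theta^m-\tilde\theta^m\|_\diamond\le CK^{-1/3}e^{C\eta m}\le K^{-1/4}\quad\text{for }m\le m_1:=\lfloor c_1(\log K)/\eta\rfloor.
$$

Combining this with (10),

$$
\|\theta^{m_1}-\theta^\star(\zeta)\|_\diamond\le K^{-1/4}+C\sqrt d\,K^{-cc_1}\le K^{-c_2}
$$

for some $c_2>0$, provided that $c_0$ is small enough.

Lemma D.2(ii) now applies with $\varepsilon=K^{-c_2}$. It gives convergence to a global minimizer $\theta^\infty$, with

$$
\|\theta^m-\theta^\infty\|_\infty\le CK^{-c_2}e^{-c\eta(m-m_1)}\quad\text{for }m\ge m_1.
$$

For $m\le m_1$, the same distance is at most $Ce^{-c\eta m}+CK^{-c_2}$. Since $K^{-c_2}\le e^{-(c_2/c_1)\eta m_1}$, both bounds are at most $Ce^{-c\eta m}$ after decreasing $c$. Finally, $\|\theta^\infty-\theta^\star(\zeta)\|_\infty=o(1)$, and (11) completes the proof of Theorem 3.5. ∎

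**Proof of Corollary 3.6.** By Proposition 3.1, class $k$ is correctly classified exactly when

$$
\cos\angle(w_j^\infty,w_k^\infty)<\sqrt{x_k/x_j}\quad\text{for all }j\ne k.
$$

By Theorem 3.5, these cosines equal $\langle\xi_j,\xi_k\rangle+o(1)$ uniformly. Lemma B.1 with $p=2$, applied to all pairs, gives (c) and the first half of (a). Applied to the pairs with $x_k$ near $x_-$ and $x_j$ near $x_+$, it gives the second half. For (b), use $p=1$ with $k$ fixed, first over all $j$ and then over those with $x_j$ near $x_+$. ∎

### D.2 Supporting Lemmas

**Lemma D.1 (Global phase).** *On $\mathcal G$, consider the system*

$$
\dot\omega_k=\gamma_k\nu_k-(b+\lambda)\omega_k,\qquad\dot\nu_k=\gamma_k\omega_k-(a+\lambda)\nu_k,\qquad\dot\chi=-(a+\lambda)\chi,
$$

*where $\gamma_k=q_k-\beta\omega_k\nu_k$, $a=\frac1K\sum_k\omega_k^2$ and $b=\frac1K\sum_k(\nu_k^2+\chi^2\|R_k^0\|^2)$. Start from $\omega_k=\|w_k^0\|$, $\nu_k=0$ and $\chi=1$. Then, for all $k$ and $t\ge0$,*

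$$
|\omega_k-\sqrt{x_k}|+|\nu_k-\sqrt{x_k}|+\chi\le Ce^{-ct}.
$$

*Proof.* We have $0<\chi\le e^{-\lambda t}$. The derivative of $\omega_k^2+\nu_k^2$ is at most $q_k^2/\beta-2\lambda(\omega_k^2+\nu_k^2)$, so all variables are bounded by $C$. Whenever $\gamma_k=0$, the product $\omega_k\nu_k$ is strictly decreasing. Hence $\gamma_k>0$ at all times, and consequently $\omega_k>0$ and $\nu_k\ge0$.

The difference $\Delta=a-b$ satisfies $\dot\Delta=-2\lambda\Delta$. Put $s_k=(\omega_k+\nu_k)/2$ and $r_k=(\omega_k-\nu_k)/2$, so that $|r_k|\le s_k$. Then

$$
\dot s_k=\Big(\gamma_k-\lambda-\frac{a+b}2\Big)s_k+\frac\Delta2r_k,\qquad
\dot r_k=-\Big(\gamma_k+\lambda+\frac{a+b}2\Big)r_k+\frac\Delta2s_k.
$$

The second equation gives $|r_k|\le Ce^{-\lambda t}$. Write $p_k=s_k^2$, and let a bar denote the average over $k$. The first equation becomes

$$
\frac{\dot p_k}{2p_k}=-\beta(p_k-x_k)-(\bar p-\tau)+O(e^{-2\lambda t}).
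$$

This is a perturbed Lotka–Volterra system, and we use its classical Lyapunov function $\psi_k=p_k-x_k-x_k\log(p_k/x_k)\ge0$. It satisfies

$$
\dot{\bar\psi}\le-2\beta\,\overline{(p-x)^2}-2(\bar p-\tau)^2+Ce^{-2\lambda t},
$$

$$
\dot\psi_k\le-\beta(p_k-x_k)^2+\beta^{-1}(\bar p-\tau)^2+Ce^{-2\lambda t}.
$$

The first inequality gives $\int_0^\infty(\bar p-\tau)^2\le C$. The second then gives $\psi_k\le C$, so $c\le p_k\le C$ and $\psi_k$ is comparable to $(p_k-x_k)^2$. Returning to the first inequality, we get $(\bar p-\tau)^2\le C\bar\psi\le Ce^{-ct}$. The second now gives $\psi_k\le Ce^{-ct}$. ∎

**Lemma D.2 (Local phase).** *There are $\varepsilon_0,\eta_1>0$, depending only on $\Lambda$, such that the following hold for $\varepsilon\le\varepsilon_0$ and $\eta\le\eta_1$.*

*(i) If $\|\theta^0-\theta^\star(\zeta)\|_\infty\le\varepsilon$, gradient descent on $\tilde L$ converges to a point $\theta^\infty=\theta^\star(\zeta')$, and $\|\theta^m-\theta^\infty\|_\infty\le C\varepsilon e^{-c\eta m}$.*

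*(ii) If $\zeta$ is $\varepsilon$-spread and $\|\theta^0-\theta^\star(\zeta)\|_\diamond\le\varepsilon$, gradient descent on $L$ converges to a global minimizer $\theta^\infty$, and $\|\theta^m-\theta^\infty\|_\diamond\le C\varepsilon e^{-c\eta m}$.*

*Proof.* We prove (ii) first. Work in the $\diamond$-ball of a small constant radius $\rho$ around $\theta^\star(\zeta)$, and write $g=\|\nabla L\|$.

*The gradient controls every residual.* In this ball $\gamma_k=\lambda+\tau-\beta y_k>0$. Applying (5), (6) and (7) in turn gives

$$
\|R\|+\sqrt\kappa\,\|A-B\|+\|W-V\|\le Cg. \tag{13}
$$

Put $E=A-\tau I$, $u=\sqrt\kappa\|E\|+\|y\|$ and $g'=g+\rho u$. We have

$$
\nabla_{v_k}L=(E+\beta y_k)w_k+(A+\lambda)(v_k-w_k).
$$

Replacing $w_k$ by $\sqrt{x_k}\zeta_k$ in the first term changes the combined norm over all $k$ by at most $C\rho u$. Hence

$$
\sum_kx_k\|(E+\beta y_k)\zeta_k\|^2\le Cg'^2. \tag{14}
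$$

Write $E=Z+eI$ with $Z$ traceless and $e\in\mathbb R$. By (9), the components orthogonal to $\zeta_k$ contribute

$$
\sum_kx_k\big(\|Z\zeta_k\|^2-(\zeta_k^\top Z\zeta_k)^2\big)\ge\kappa(\tau/2-\varepsilon)\|Z\|^2
$$

to (14). Thus $\sqrt\kappa\|Z\|\le Cg'$, and (14) then gives $\|e\mathbf 1+\beta y\|\le Cg'$.

Since $e=\frac1K\sum_k\|w_k\|^2-\tau$, inequality (13) gives $\sqrt K|e-\bar y|\le Cg$. Also $\|\bar y\mathbf 1+\beta y\|\ge\beta\|y\|$. It follows that $\|y\|+\sqrt K|e|\le Cg'$, and so $u\le C(g+\rho u)$. For small $\rho$ we conclude that $u\le Cg$. With (8) and (13), this gives

$$
L-L_\star\le Cg^2,\qquad\|A-\tau I\|+\|B-\tau I\|\le Cg/\sqrt\kappa. \tag{15}
$$

*The loss converges.* Choose $\eta_1$ so that any step of size $\eta\le\eta_1$ from the ball lowers $L$ by at least $\eta g^2/2$. Since $L\ge L_\star$, the step of size $\eta_1$ shows that $g^2\le C(L-L_\star)$. Initially $g\le C\varepsilon\sqrt\kappa$, by (9) and the Lipschitz bound. As long as the iterates stay in the ball, (15) therefore gives

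$$
\kappa^{-1/2}g_m+\|A_m-\tau I\|_{\rm op}+\|B_m-\tau I\|_{\rm op}\le C\varepsilon e^{-c\eta m}. \tag{16}
$$

*Each class converges.* By (8) and (16), $\nabla_{\theta_k}L=\nabla\ell_k+O(\varepsilon e^{-c\eta m})$. In the ball we have $c\ell_k\le\|\nabla\ell_k\|^2\le C\ell_k$. For the lower bound, note that $\|w_k+v_k\|\ge c$, and use the identities

$$
\begin{aligned}
\nabla_{R_k}\ell_k&=(\lambda+\tau+\beta w_kw_k^\top)R_k,\\
\nabla_{w_k}\ell_k+\nabla_{v_k}\ell_k&=\beta y_k(w_k+v_k)+\beta R_kR_k^\top w_k,\\
\nabla_{v_k}\ell_k&=\beta y_kw_k-(\lambda+\tau)(w_k-v_k)
\end{aligned}
$$

to bound $R_k$, $y_k$ and $w_k-v_k$ in this order. The Hessian of $\ell_k$ is bounded by $C$, so after decreasing $\eta_1$,

$$
\ell_k(\theta_k^{m+1})\le(1-c\eta)\,\ell_k(\theta_k^m)+C\eta\varepsilon^2e^{-c\eta m}.
$$

As $\ell_k(\theta_k^0)\le C\varepsilon^2$, we obtain $\|\nabla L(\theta^m)\|_\diamond\le C\varepsilon e^{-c\eta m}$. The total $\diamond$-length of the path is therefore at most $C\varepsilon$. For small $\varepsilon_0$, induction shows that the iterates never leave the ball. They converge at the stated rate, and the limit has $L=L_\star$ by (15).

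*Part (i).* Repeat the argument in the $\|\cdot\|_\infty$-ball, with $aI$ and $bI$ in place of $A$ and $B$. The trace of (6) gives $\sqrt K|a-b|\le Cg$, which is the bound needed in (13). Now $Z=0$, so (14) needs only closeness in $\|\cdot\|_\infty$, and (9) is not used. Initially $g\le C\varepsilon\sqrt K$, and (15) gives $|a-\tau|+|b-\tau|\le Cg/\sqrt K$. Thus (16) holds with $K$ in place of $\kappa$, and the estimate for each class is unchanged. Every $\ell_k$ vanishes at the limit, which therefore has the form $\theta^\star(\zeta')$. ∎
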